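\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\emp}{\widehat{\mu}}
\newcommand{\avg}{\bar{\mu}}
\newcommand{\tv}[1]{\left\Vert #1\right\Vert_{\mathsf{TV}}}
\newcommand{\pred}[1]{\boldsymbol{1}[#1]}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}

\title{Sharp empirical bounds for learning discrete distributions,\\ with and without independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen, Kontorovich and Wolfer showed that the half-norm of the empirical distribution of an iid sample controls its total variation error, up to constants. We prove that their upper bound holds for every stochastic process on a countable set, the target being the average conditional law. At the same time we lower the empirical term, and we shrink the remainder more than threefold, to exactly Hoeffding's remainder for a single coin. Each leading constant in the new bound is optimal. We also characterize all sublinear functions of the counts that can replace the square root in such a bound. For iid samples, we prove upper and lower bounds with the same optimal coefficient $1/\sqrt{2\pi}$, in place of $1$ and $1/(4\sqrt2)$, at the cost of a necessary term counting the distinct symbols.
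\end{abstract}

\section{Introduction}

How far is an empirical distribution from the truth in total variation (TV)? On an infinite alphabet the sample size alone gives no answer, so the error has to be certified from the data. Let $\emp_m$ be the empirical measure of $m$ iid draws from a distribution $\mu$ on $\N$, and let
\[
\Phi_m=\frac1{\sqrt m}\sum_{j\in\N}\sqrt{\emp_m(j)}
\]
be its half-norm statistic. The main result of \citet[Theorems 2.1 and 2.2]{CKW} is that each of the inequalities
\begin{equation}\label{eq:CKW}
\frac{\Phi_m}{4\sqrt2}-3\sqrt{\frac{\log(2/\delta)}{m}}
\;\le\;\tv{\emp_m-\mu}\;\le\;
\Phi_m+3\sqrt{\frac{\log(2/\delta)}{2m}}
\end{equation}
holds with probability at least $1-\delta$.

Although \eqref{eq:CKW} assumes nothing about $\mu$, it assumes a good deal about the sampling. Its proof uses symmetrization and McDiarmid's inequality, and so requires independent observations and a sample size fixed in advance. It is also loose. The remainder in the upper bound is more than three times what Hoeffding's inequality gives for one fixed event, and the two coefficients of $\Phi_m$ differ by a factor of $4\sqrt2$.

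\paragraph{Our contributions.}
Theorem~\ref{thm:main} shows that for an \emph{arbitrary} process, with probability at least $1-\delta$,
\[
\tv{\emp_m-\avg_m}\le\Psi_m+\sqrt{\frac{\log(1/\delta)}{2m}} .
\]
Here $\avg_m$ is the average conditional law, which equals $\mu$ for iid data, and $\Psi_m\le\Phi_m$ is an explicit statistic. This improves the upper bound in \eqref{eq:CKW} on every sample and removes its only hypothesis. It comes from a deterministic inequality, Theorem~\ref{thm:path}, which also yields time-uniform bounds and bounds for Markov chains. For iid data, Theorem~\ref{thm:iid} gives upper and lower bounds with matching coefficients of $\Phi_m$. Theorem~\ref{thm:char} determines which statistics of the same form as $\Psi_m$ are valid for all processes, and Theorem~\ref{thm:opt} shows that our leading constants cannot be improved.

\paragraph{Definitions, notation and setting.}
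A \emph{process} is a sequence $X_1,X_2,\dots$ of random variables in $\N=\{1,2,\dots\}$, adapted to a filtration $(\F_t)_{t\ge0}$. We put
\[
\mu_t(j)=\P(X_t=j\mid\F_{t-1}),\qquad
\avg_m=\frac1m\sum_{t=1}^m\mu_t,\qquad
N_m(j)=\sum_{t=1}^m\pred{X_t=j},\qquad
\emp_m=\frac{N_m}{m}.
\]
The number of distinct symbols among $X_1,\dots,X_m$ is $K_m$. We write $x_+=\max\{x,0\}$, $x_-=(-x)_+$ and $\mu(f)=\sum_j\mu(j)f(j)$. For distributions, $\tv{\mu-\nu}=\sum_j(\mu(j)-\nu(j))_+$. Logarithms are natural unless marked. With $\kl$ the binary relative entropy, let
\[
D(\eps)=\inf_{0<q<1-\eps}\kl(q+\eps\,\|\,q),\qquad 0<\eps<1 .
\]
Pinsker's inequality gives $D(\eps)\ge2\eps^2$.

Two constants recur. One is $\kappa=1/\sqrt{2\pi}\approx0.399$. For the other, set
\[
I(z)=\int_0^ze^{s^2/2}\,ds,\qquad
\varphi(z)=e^{z^2/2}-zI(z)=1-\sum_{k\ge1}\frac{(z^2/2)^k}{(2k-1)\,k!}.
\]
Then $\varphi$ is even, $\varphi'=-I$ and $\varphi''(z)=-e^{z^2/2}$, so $\varphi$ has a unique positive root $\gamma$. The series gives $1.3<\gamma<1.31$. Define
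\[
\psi(n)=\min\Big\{\sqrt n,\ \frac\gamma2\sqrt n+\log(1+n)\Big\},\qquad
\Psi_m=\frac1m\sum_{j\in\N}\psi(N_m(j)).
\]
Since $\Phi_m=\frac1m\sum_j\sqrt{N_m(j)}$, we always have $\Psi_m\le\Phi_m$.

\paragraph{Related work.}
The closest earlier result is \eqref{eq:CKW}, an empirical counterpart of the bounds of \citet{BK}. \citet{Maz} extended its upper half to independent, non-identically distributed observations, keeping the factor $3$. Empirical bounds of half-norm type for Markov transition matrices appear in \citet{Wol}, and empirical bounds in $\ell_\infty$ in \citet{CKL}. Time-uniform TV bounds for iid data on a finite alphabet are given by \citet{MR}. \citet{MH} study the same target $\avg_m$ as we do, but bound its distribution function. The constant $\kappa$ is familiar from the finite-alphabet minimax risk \citep{KOPS}, and $D$ is the optimal function in Pinsker's inequality \citep[see][]{BHK}.

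Our method for dependent data has well-known ancestors. Deriving tail bounds from deterministic regret inequalities, and upgrading bounds in expectation to pathwise ones, are ideas of \citet{RS}; see also the pathwise martingale inequalities of \citet{BS}. Theorem~\ref{thm:char} is an instance of this principle, proved by Burkholder's value-function method. Coordinatewise adaptive learning \citep{DHS,FRS} gives inequalities shaped like Theorem~\ref{thm:path}, but in terms of $\sum_j(\sum_t(\pred{X_t=j}-\mu_t(j))^2)^{1/2}$, which involves the unknown laws. What we add is an inequality in the observed counts alone, with optimal constants. The number $\gamma$ is the constant of \citet{Davis} for stopped Brownian motion. \citet{HLPR} showed that $\frac\gamma2\sqrt t$ is the optimal anytime regret for two experts after $t$ rounds. Our regularizer for large counts is essentially the convex conjugate of their potential, and our lower bound uses the same square-root stopping boundary.

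\section{Main results}

We begin with the upper bound, which needs no independence, stationarity or mixing.

\begin{theorem}\label{thm:main}
For every process, $m\in\N$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\tv{\emp_m-\avg_m}\le\Psi_m+\sqrt{\frac{\log(1/\delta)}{2m}} .
\end{equation}
Moreover, $\E\tv{\emp_m-\avg_m}\le\E\Psi_m$, and for every $\eps\in(0,1)$,
\begin{equation}\label{eq:max}
\P\Big(\max_{k\le m}\,k\big(\tv{\emp_k-\avg_k}-\Psi_k\big)\ge m\eps\Big)\le e^{-mD(\eps)}\le e^{-2m\eps^2}.
\end{equation}
\end{theorem}

The reason is that, once $\Psi_m$ is subtracted, the error is dominated by a single scalar martingale.

\begin{theorem}\label{thm:path}
There is a measurable rule assigning a function $f_t:\N\to[0,1]$ to $X_1,\dots,X_{t-1}$ and $\mu_1,\dots,\mu_t$ such that, for every sequence of symbols $(X_t)$, every sequence of distributions $(\mu_t)$ and every $m$,
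\begin{equation}\label{eq:path}
m\tv{\emp_m-\avg_m}\le\sum_{j\in\N}\psi(N_m(j))+\sum_{t=1}^m\big(f_t(X_t)-\mu_t(f_t)\big).
\end{equation}
\end{theorem}

No matching lower bound holds for all processes: a deterministic sequence of distinct symbols has $\emp_m=\avg_m$ and $\Psi_m=1$. For iid samples, both sides can be sharpened.

\begin{theorem}\label{thm:iid}
For iid draws from any $\mu$, and all $m\in\N$ and $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:
\begin{align}
\tv{\emp_m-\mu}&\le\frac{\Phi_m}{\sqrt{2\pi}}+\frac{8K_m}{m}+\sqrt{\frac{\log(1/\delta)}{2m}},\label{eq:iidU}\\
\tv{\emp_m-\mu}&\ge\frac{\Phi_m}{\sqrt{2\pi}}-\frac{1+\sqrt{\log(1/\delta)}}{\sqrt m}.\label{eq:iidL}
\end{align}
\end{theorem}

Inequality \eqref{eq:iidL} improves both terms of the lower bound in \eqref{eq:CKW}. For fixed $\delta$, the two bounds agree up to a factor $1+o(1)$ whenever $K_m/m+m^{-1/2}=o(\Phi_m)$, as for the uniform law on $d$ points with $1\ll d\ll m$. The term $K_m/m$ cannot be dropped, because for $d\gg m^2$ the error and $\Phi_m$ are both close to $1$.

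We next ask what else could replace $\psi$. A \emph{penalty} is a function $g:\{0,1,\dots\}\to[0,\infty)$ with $g(0)=0$ and $g(n)=o(n)$. Call it \emph{valid} if there are $\delta<1$ and $\eps_m\to0$ such that, for every process and every $m$,
\[
\P\Big(\tv{\emp_m-\avg_m}\le\frac1m\sum_jg(N_m(j))+\eps_m\Big)\ge1-\delta .
\]
This weak requirement turns out to force Hoeffding's remainder.

\begin{theorem}\label{thm:char}
For a penalty $g$, the following are equivalent.
\begin{enumerate}
\item[(a)] $g$ is valid.
\item[(b)] Every finite random sequence $\xi_1,\dots,\xi_k\in\{0,1\}$, with $p_t=\P(\xi_t=1\mid\xi_1,\dots,\xi_{t-1})$, satisfies
$\E\big(\sum_t(\xi_t-p_t)\big)_+\le\E\,g\big(\sum_t\xi_t\big)$.
\item[(c)] Theorems~\ref{thm:main} and~\ref{thm:path} hold with $g$ in place of $\psi$.
\end{enumerate}
\end{theorem}

Our penalty has $\psi(1)=1$ and $\psi(n)/\sqrt n\to\gamma/2\approx0.653$. Both values are the best possible, as are the exponent in \eqref{eq:max} and the coefficient in Theorem~\ref{thm:iid}.

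\begin{theorem}\label{thm:opt}
\begin{enumerate}
\item[(i)] Every valid penalty has $g(1)\ge1$ and $\limsup_ng(n)/\sqrt n\ge\gamma/2$.
\item[(ii)] For every $\eps\in(0,1)$, with the supremum over iid sampling from laws on two points,
\[
\lim_{m\to\infty}\frac1m\log\sup_\mu\P\big(\tv{\emp_m-\mu}\ge\Psi_m+\eps\big)=-D(\eps).
\]
Also, the last term of \eqref{eq:main} or \eqref{eq:iidU} cannot be multiplied by a constant less than $1$.
\item[(iii)] Fix $c,C\ge0$ and let $r_m=C(K_m/m+m^{-1/2})$. If $\tv{\emp_m-\mu}\le c\Phi_m+r_m$ holds with probability at least $1/2$ for all $m$ and all iid samples, then $c\ge\kappa$. If instead $\tv{\emp_m-\mu}\ge c\Phi_m-r_m$ does, then $c\le\kappa$.
\end{enumerate}
\end{theorem}

Thus, on frequent symbols, arbitrary dependence costs exactly the factor $\gamma/(2\kappa)\approx1.64$. We do not claim optimality for the term $\log(1+n)$, the number $8$, or the remainder in \eqref{eq:iidL}. We close with three consequences of Theorem~\ref{thm:main}.

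\begin{corollary}\label{cor}
Let $\eps_m=\sqrt{\log(1/\delta)/(2m)}$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] For any process, simultaneously for all $m$, with $\ell=\lceil\log_2m\rceil$,
\[
\tv{\emp_m-\avg_m}\le\Psi_m+\sqrt{\frac{\log((\ell+1)(\ell+2)/\delta)}{m}} .
\]
\item[(ii)] Let $X_0,\dots,X_m$ be any Markov chain on $\N$ with kernel $P$. Let $N_{ij}$ count its transitions from $i$ to $j$, and put $N_i=\sum_jN_{ij}$ and $\widehat P(i,j)=N_{ij}/N_i$. Then
\[
\sum_{i:N_i>0}\frac{N_i}m\tv{\widehat P(i,\cdot)-P(i,\cdot)}\le\frac1m\sum_{i,j}\psi(N_{ij})+\eps_m .
\]
\item[(iii)] If this chain has $\alpha=\sup_{i,i'}\tv{P(i,\cdot)-P(i',\cdot)}<1$ and stationary law $\pi$, then
$\tv{\emp_m-\pi}\le(\Psi_m+\eps_m+\alpha/m)/(1-\alpha)$.
\end{enumerate}
\end{corollary}

For $\delta\le0.05$ and $m\le2^{800}$, the time-uniform bound (i) is still smaller than the fixed-sample upper bound in \eqref{eq:CKW}.

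\section{Proofs}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:path}}

Lemma~\ref{lem:pot} reduces \eqref{eq:path} to finding a potential for one symbol. Lemma~\ref{lem:dual} obtains a potential from a sequence of convex regularizers, and Lemma~\ref{lem:reg} constructs these.

A \emph{potential} for a penalty $g$ is a sequence of functions $V_n:[0,\infty)\to\R$, $n\ge0$, together with a Borel function $v=v(n,\lambda,p)\in[0,1]$, such that $V_0(0)=0$ and
\begin{align}
V_n(\lambda)&\ge(n-\lambda)_+-g(n),\label{eq:V1}\\
V_{n+\xi}(\lambda+p)&\le V_n(\lambda)+v(n,\lambda,p)\,(\xi-p)\label{eq:V2}
\end{align}
for all $n\ge0$, $\lambda\ge0$, $p\in[0,1]$ and $\xi\in\{0,1\}$.

\begin{lemma}\label{lem:pot}
If $g$ has a potential, then Theorems~\ref{thm:main} and~\ref{thm:path} hold with $g$ in place of $\psi$.
\end{lemma}

\begin{proof}
Let $A_t(j)=\sum_{s\le t}\mu_s(j)$ and $f_t(j)=v(N_{t-1}(j),A_{t-1}(j),\mu_t(j))$. Telescoping \eqref{eq:V2} and applying \eqref{eq:V1} gives
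\[
(N_m(j)-A_m(j))_+-g(N_m(j))\le\sum_{t=1}^mf_t(j)\big(\pred{X_t=j}-\mu_t(j)\big).
\]
Both sides are absolutely summable in $j$, and summing gives \eqref{eq:path}.

For a process, $f_t$ is $\F_{t-1}$-measurable, so $M_k=\sum_{t\le k}(f_t(X_t)-\mu_t(f_t))$ is a martingale. The bound in expectation follows. For $\theta\ge0$, put $L(\theta,q)=\log(1-q+qe^\theta)-\theta q$ and $L(\theta)=\max_{q\in[0,1]}L(\theta,q)\ge0$. Since $e^{\theta x}\le1-x+xe^\theta$ on $[0,1]$, the sequence $\exp(\theta M_k-kL(\theta))$ is a supermartingale. By Ville's maximal inequality,
\[
\P\big(\max_{k\le m}M_k\ge m\eps\big)\le\exp\Big(-m\sup_{\theta\ge0}\min_{q\in[0,1]}\big[\theta\eps-L(\theta,q)\big]\Big).
\]
The bracket is continuous, concave in $\theta$ and convex in $q$, so Sion's minimax theorem lets us exchange the two operations. The supremum over $\theta$ is $\kl(q+\eps\,\|\,q)$ if $0<q\le1-\eps$, and infinite otherwise. This proves \eqref{eq:max}. Taking $\eps=\sqrt{\log(1/\delta)/(2m)}$ gives \eqref{eq:main}, which is trivial when $\eps\ge1$.
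\end{proof}

\begin{lemma}\label{lem:dual}
Let $R_1,R_2,\dots$ be strictly convex $C^1$ functions on $[0,1]$. Suppose that $R_1(u)\ge u$, that $R_n(0),R_n(1)\le g(n)$, and that
\begin{equation}\label{eq:R}
R_{n+1}(u)\ge R_n(v)+(R_n'(v)+1)(u-v)\qquad\text{for all }n\ge1,\ u,v\in[0,1].
\end{equation}
Then $g$ has a potential.
\end{lemma}

\begin{proof}
Put $V_0=0$ and $v(0,\lambda,p)=0$. For $n\ge1$, put
\[
V_n(\lambda)=\max_{u\in[0,1]}\big[u(n-\lambda)-R_n(u)\big],
\]
and let $v=v(n,\lambda,p)$ be the maximizer at $\lambda'=\lambda+p$. It is unique and continuous in $\lambda'$. Testing $u\in\{0,1\}$ gives \eqref{eq:V1}. For $n=0$, \eqref{eq:V2} amounts to $V_1\le0$, which follows from $R_1(u)\ge u$.

Let $n\ge1$. The case $\xi=0$ is
\[
V_n(\lambda')=v(n-\lambda)-R_n(v)-vp\le V_n(\lambda)-vp .
\]
Optimality of $v$ gives $(n-\lambda'-R_n'(v))(u-v)\le0$ for all $u\in[0,1]$. Hence, by \eqref{eq:R},
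\[
u(n+1-\lambda')-R_{n+1}(u)\le V_n(\lambda')+v+(n-\lambda'-R_n'(v))(u-v)\le V_n(\lambda')+v .
\]
So $V_{n+1}(\lambda')\le V_n(\lambda')+v\le V_n(\lambda)+v(1-p)$, which is the case $\xi=1$.
\end{proof}

\begin{lemma}\label{lem:reg}
Regularizers as in Lemma~\ref{lem:dual} exist for $g=\psi$.
\end{lemma}

\begin{proof}
The ratio $\log(1+n)/\sqrt n$ exceeds $0.35>1-\gamma/2$ for $1\le n\le7$ and for $n=225$, and it decreases to $0$ on $n\ge7$. So there is an $n_0\ge225$ such that the minimum defining $\psi(n)$ is attained by the first expression for $n\le n_0$ and by the second for $n>n_0$. Below, $h=u-v$.

\emph{Small counts.} Let
\[
Q_n(u)=\sqrt n\,\Big(u-\frac12\Big)^2+\frac34+\frac14\sum_{k=1}^{n-1}\frac1{\sqrt k}
=q_n-\sqrt n\,u(1-u),\qquad q_n=Q_n(0).
\]
Then $Q_1(u)-u=(1-u)^2\ge0$. The sequence $(Q_n)$ satisfies \eqref{eq:R}, since
\[
Q_n(v)+(Q_n'(v)+1)h=Q_n(u)+h-\sqrt n\,h^2\le Q_n(u)+\frac1{4\sqrt n}\le Q_{n+1}(u).
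\]
From $\sum_{k<n}k^{-1/2}\le2\sqrt n-1$ we get $q_n\le\frac34\sqrt n+\frac12$. Together with $q_1=1$, $q_2<1.36$ and $q_3<1.62$, this gives $q_n\le\sqrt n$ for all $n$.

\emph{Large counts.} Define $\rho$ on $[0,1]$ parametrically by
\[
u=\frac12+\frac{I(z)}{2I(\gamma)},\qquad \rho(u)=\frac{e^{z^2/2}}{2I(\gamma)},\qquad -\gamma\le z\le\gamma .
\]
Since $du/dz=\rho$, we have $\rho'(u)=z$. Using $\varphi(\gamma)=0$, we obtain
\[
0<\rho\le\rho(0)=\rho(1)=\frac\gamma2,\qquad|\rho'|\le\gamma,\qquad\rho''=\frac1\rho\le2I(\gamma).
\]
Let $U_n(u)=\sqrt n\,\rho(u)+\log(1+n)$. We check \eqref{eq:R} for $(U_n)$ when $n\ge225$. By Taylor's theorem, for some $w$ between $u$ and $v$,
\[
U_n(v)+(U_n'(v)+1)h=U_n(u)+J,\qquad J=h-\frac{\sqrt n\,h^2}{2\rho(w)} .
\]
If $J\le0$ we are done. Otherwise $0<h<2\rho(w)/\sqrt n\le\gamma/\sqrt n$, so $\rho(w)\le\rho(u)+\gamma^2/\sqrt n$ and
\[
J\le\frac{\rho(w)}{2\sqrt n}\le\frac{\rho(u)}{2\sqrt n}+\frac{0.86}{n}.
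\]
On the other hand,
\[
U_{n+1}(u)-U_n(u)\ge\rho(u)\Big(\frac1{2\sqrt n}-\frac1{8n^{3/2}}\Big)+\frac1{n+2}\ge\frac{\rho(u)}{2\sqrt n}+\frac{0.98}{n}\ge J .
\]

\emph{Joining the two.} Take $R_n=Q_n$ for $n\le n_0$ and $R_n=U_n$ for $n>n_0$. Only \eqref{eq:R} at $n_0$ remains, and for this it suffices that $U_n\ge Q_n$ at $n=n_0+1$. At this $n$ we have $U_n(0)\ge U_{n_0}(0)\ge\sqrt{n_0}\ge0.997\sqrt n$ and $q_n\le0.784\sqrt n$. The bound on $\rho''$ gives $\rho(u)\ge\rho(0)-I(\gamma)u(1-u)$, where $I(\gamma)=e^{\gamma^2/2}/\gamma<1.82$. Therefore
\[
U_n(u)-Q_n(u)\ge\sqrt n\,\big(0.997-0.784-0.82\,u(1-u)\big)>0 .\qedhere
\]
\end{proof}

The three lemmas together prove both theorems. \qed

\subsection{Proof of Theorem~\ref{thm:iid}}

Write $N_j=N_m(j)$ and $\lambda_j=m\mu(j)$. The Poisson estimates we use are collected in Lemma~\ref{lem:poi}. For the upper bound we need a variant of Hoeffding's inequality that charges each symbol separately for its negative increments.

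\begin{lemma}\label{lem:mgf}
Let $h_j:\{0,1,\dots\}\to\R$ have increments $h_j(n+1)-h_j(n)\in[-\beta_j,1]$, where $0\le\beta_j\le2$, and let $h_j(0)=0$ for all but finitely many $j$. For $\theta>0$,
\[
\log\E\,e^{\theta\sum_jh_j(N_j)}\le\frac{m\theta^2}8+\theta\sum_jc_j,\qquad
c_j=\E h_j(N_j)+\lambda_j\beta_j\big(1-e^{-\theta(1+\beta_j)}\big).
\]
\end{lemma}

\begin{proof}
Suppose $-\beta_j\le F(j)\le1$ for all $j$. For $s\in[0,1]$, let $F_s=F_+-sF_-$ and $\ell(s)=\log\mu(e^{\theta F_s})-\theta\mu(F_s)$. Hoeffding's lemma gives $\ell(0)\le\theta^2/8$. Since $\mu(e^{\theta F_s})\le e^\theta$,
\[
\ell'(s)=\theta\,\mu\Big(F_-\Big(1-\frac{e^{\theta F_s}}{\mu(e^{\theta F_s})}\Big)\Big)\le\theta\sum_j\mu(j)\beta_j\big(1-e^{-\theta(1+\beta_j)}\big).
\]
So $\ell(1)=\log\mu(e^{\theta(F-\mu(F))})$ is at most $\theta^2/8$ plus the last expression.

Let $N^{(t)}_j$ be the counts with $X_t$ omitted. By independence, the $t$-th increment of the Doob martingale of $\sum_jh_j(N_j)$ is $F^{(t)}(X_t)-\mu(F^{(t)})$, where
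\[
F^{(t)}(j)=\E\big[h_j(N_j^{(t)}+1)-h_j(N_j^{(t)})\mid X_1,\dots,X_{t-1}\big]\in[-\beta_j,1].
\]
Apply the bound on $\ell(1)$ conditionally to each of the $m$ increments.
\end{proof}

\paragraph{Upper bound.}
Let $g(n)=\kappa\sqrt n+8\cdot\pred{n\ge1}$ and $Z=\sum_j[(N_j-\lambda_j)_+-g(N_j)]$. By Chernoff's method, \eqref{eq:iidU} follows from
\begin{equation}\label{eq:mgf}
\E e^{\theta Z}\le e^{m\theta^2/8}\qquad\text{for all }\theta>0 .
\end{equation}

\emph{The case $\theta\ge1/10$.} Independently of the sample, form a set $B\subseteq\N$ by tossing a fair coin for each symbol. Let $f_t(j)=\pred{j\in B,\ N_{t-1}(j)\ge1}$ and $M=\sum_{t\le m}(f_t(X_t)-\mu(f_t))$. Hoeffding's lemma gives $\E e^{\theta M}\le e^{m\theta^2/8}$. Also,
\[
M\ge\sum_{j\in B:\,N_j\ge1}(N_j-1-\lambda_j).
\]
Given the sample, with probability $2^{-K_m}$ the observed symbols in $B$ are exactly those with $N_j>\lambda_j$. In that event $M\ge Z+7K_m$. Since $7\theta>\log2$, we get $\E e^{\theta M}\ge\E e^{\theta Z}$.

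\emph{The case $\theta<1/10$.} Let $h_j(n)=(n-\lambda_j)_+-\beta_j\min\{n,b_j\}$, where
\[
(\beta_j,b_j)=\begin{cases}(2,\,4),&\lambda_j<4,\\ (a_j/\lambda_j,\,\lambda_j),&\lambda_j\ge4,\end{cases}
\qquad a_j=\kappa\sqrt{\lambda_j}+4 .
\]
In both cases $\beta_j\le2$ and $\beta_j\min\{n,b_j\}\le g(n)$, so $Z\le\sum_jh_j(N_j)$. We estimate the numbers $c_j$ of Lemma~\ref{lem:mgf}, dropping the index $j$.

If $\lambda<4$, Lemma~\ref{lem:poi}(iii) gives $\E\min\{N,4\}\ge0.8\lambda$. Hence $c\le\lambda-1.6\lambda+6\theta\lambda\le0$.

If $\lambda\ge4$, put $y=ae^{-\theta(1+\beta)}$ and $d=\E(N-\lambda)_+=\E(\lambda-N)_+$. Then $c=(1+\beta)d-y$. By Lemma~\ref{lem:poi}(i) and (iii), $d\le\kappa\sqrt{\lambda+1}\le\kappa\sqrt\lambda+0.1$, so
\[
(1+\beta)(d+1)\le\kappa\sqrt\lambda+1.1+\Big(\kappa+\frac4{\sqrt\lambda}\Big)\Big(\kappa+\frac{1.1}{\sqrt\lambda}\Big)\le a .
\]
Call such a symbol \emph{heavy} if $\theta y\ge\log2$. If it is not heavy, the bound $e^x-1\le1.2x$ on $[0,0.3]$ gives
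\[
a-y=y\big(e^{\theta(1+\beta)}-1\big)\le1.2\,\theta y(1+\beta)\le1+\beta .
\]
The last two displays show that $c\le0$.

The set $H$ of heavy symbols is finite. For $j\in H$, we have $h_j(n)=\max\{n-\lambda_j-a_j,\,-\beta_jn\}$. Thus $e^{\theta\sum_jh_j(N_j)}$ is at most the sum of the $2^{|H|}$ expressions obtained by replacing each heavy $h_j$ by one of its two affine pieces. Either piece has increments in $[-\beta_j,1]$ and mean $-a_j$, and so has $c_j=-y_j\le-(\log2)/\theta$. By Lemma~\ref{lem:mgf}, each expression has expectation at most $2^{-|H|}e^{m\theta^2/8}$. This proves \eqref{eq:mgf}.

\paragraph{Lower bound.}
Extend the sample to an infinite iid sequence. Keeping $\lambda_j=m\mu(j)$ fixed, put
\[
Z_k=\sum_j\Big[(N_k(j)-\lambda_j)_+-\kappa\sqrt{N_k(j)}\Big].
\]
Adding an observation changes this sum by an amount in $[-\kappa,1]$. Let $Y\sim\Poi(m)$ be independent of the sequence. Then $N_Y(j)\sim\Poi(\lambda_j)$, so $\E Z_Y\ge0$ by Lemma~\ref{lem:poi}(ii). Since $Z_Y-Z_m\le(Y-m)_++\kappa(m-Y)_+$, Lemma~\ref{lem:poi}(i) gives
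\[
\E Z_m\ge-(1+\kappa)\kappa\sqrt m\ge-\sqrt m .
\]
Replacing an observation changes $Z_m$ by at most $1+\kappa<\sqrt2$. By McDiarmid's inequality, $Z_m\ge\E Z_m-\sqrt{m\log(1/\delta)}$ with probability at least $1-\delta$. Dividing by $m$ gives \eqref{eq:iidL}. \qed

\subsection{Proof of Theorem~\ref{thm:char}}

Clearly (c) implies (a).

\paragraph{(a) implies (b).}
Suppose a sequence of length $k$ violates (b) by $\eta>0$. Concatenate independent copies of it. During the $i$-th copy, emit the symbol $i+1$ when $\xi_t=1$ and the symbol $1$ otherwise. Use the natural filtration. After $d$ copies, with $m=dk$,
\[
m\tv{\emp_m-\avg_m}-\sum_jg(N_m(j))\ge\sum_{j=2}^{d+1}\big[(N_m(j)-m\avg_m(j))_+-g(N_m(j))\big]-\max_{n\le m}g(n).
\]
The $d$ summands on the right are bounded and iid with mean $\eta$, and the last term is $o(m)$. So the left side exceeds $m\eta/(2k)$ with probability tending to $1$, contradicting (a).

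\paragraph{(b) implies (c).}
By Lemma~\ref{lem:pot}, it suffices to find a potential. Let
\[
V_n(\lambda)=\sup\E\Big[\Big(n-\lambda+\sum_t(\xi_t-p_t)\Big)_+-g\Big(n+\sum_t\xi_t\Big)\Big],
\]
the supremum being over all finite random binary sequences. The empty sequence gives \eqref{eq:V1}, and (b) gives $V_0(0)=0$. For $p\in(0,1]$ we have
\begin{gather*}
V_n(\lambda)-p\le V_n(\lambda+p)\le V_n(\lambda),\\
pV_{n+1}(\lambda+p)+(1-p)V_n(\lambda+p)\le V_n(\lambda).
\end{gather*}
The first line is immediate. For the second, start with a Bernoulli$(p)$ variable and continue with one of two arbitrary sequences according to its value, padding them with zeros to equal length. Taking $p=1$ shows inductively that $V_n(n)\le0$, so every $V_n$ is finite and $1$-Lipschitz.

For $p>0$, let $v=(V_n(\lambda)-V_n(\lambda+p))/p\in[0,1]$. Then \eqref{eq:V2} is an equality for $\xi=0$, and a rearrangement of the second line for $\xi=1$. Letting $p\downarrow0$ gives $V_{n+1}(\lambda)\le V_n(\lambda)+1$, so $v=1$ works for $p=0$. \qed

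\subsection{Proof of Theorem~\ref{thm:opt}}

\paragraph{Part (i).}
Condition (b) for one Bernoulli$(p)$ variable reads $p(1-p)\le pg(1)$. Letting $p\to0$ gives $g(1)\ge1$. If $c>\limsup_ng(n)/\sqrt n$, then $g(n)\le c\sqrt n+b$ for some $b\ge0$ and all $n$. Lemma~\ref{lem:stop} gives $c\ge\gamma/2$.

\paragraph{Part (ii).}
The upper bound on the limit is \eqref{eq:max}. Let $\mu=(q,1-q)$ with $0<q<1-\eps$. Since $\Psi_m\le\sqrt{2/m}$, the probability in question is at least
\[
\P\big(\emp_m(1)>q+\eps+\sqrt{2/m}\big)=e^{-m\kl(q+\eps\|q)+o(m)},
\]
by Cram\'er's theorem. Optimizing over $q$ gives the limit.

Suppose the last term of \eqref{eq:main} or \eqref{eq:iidU} could be multiplied by $c\in(0,1)$. Take $q=1/2$ and $\delta=e^{-2m\eps^2/c^2}$. The other terms of the bound are deterministically $O(m^{-1/2})$, so the same computation gives $\kl(\frac12+\eps\,\|\,\frac12)\ge2\eps^2/c^2$. This is false for small $\eps$.

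\paragraph{Part (iii).}
Let $\mu$ be uniform on $d$ points, and let $m\to\infty$. Almost surely, $\sqrt m\,\Phi_m\to\sqrt d$ and $\sqrt m\,r_m\to C$. By the central limit theorem and uniform integrability, $\sqrt m\,\E\tv{\emp_m-\mu}\to\kappa\sqrt{d-1}$. By McDiarmid's inequality, $\sqrt m\tv{\emp_m-\mu}$ is within $1$ of its mean with probability at least $1-2e^{-2}>1/2$. The two hypotheses therefore imply, respectively,
\[
\kappa\sqrt{d-1}-1\le c\sqrt d+C\qquad\text{and}\qquad\kappa\sqrt{d-1}+1\ge c\sqrt d-C .
\]
Let $d\to\infty$. \qed

\subsection{Proof of Corollary~\ref{cor}}

For (i), apply \eqref{eq:max} at each horizon $2^\ell$, $\ell\ge0$, with failure probability $\delta/((\ell+1)(\ell+2))$. These probabilities sum to $\delta$, and $m\le2^\ell<2m$ for $\ell=\lceil\log_2m\rceil$.

For (ii), apply \eqref{eq:main} to the process $(X_{t-1},X_t)$ on the countable set $\N^2$. Its average conditional law gives mass $N_iP(i,j)/m$ to $(i,j)$.

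For (iii), note that $\avg_m=\nu P$, where $\nu$ is the empirical measure of $X_0,\dots,X_{m-1}$. By Dobrushin's contraction inequality,
\[
\tv{\avg_m-\pi}\le\alpha\tv{\nu-\pi}\le\alpha\tv{\emp_m-\pi}+\alpha/m .
\]
Combine this with \eqref{eq:main} and the triangle inequality. \qed

\begin{thebibliography}{99}
\bibitem[Beiglb\"ock and Siorpaes(2015)]{BS} M.~Beiglb\"ock and P.~Siorpaes. Pathwise versions of the Burkholder--Davis--Gundy inequality. \emph{Bernoulli}, 2015. arXiv:1305.6188.
\bibitem[Berend et~al.(2014)]{BHK} D.~Berend, P.~Harremo\"es and A.~Kontorovich. Minimum KL-divergence on complements of $L_1$ balls. \emph{IEEE Trans. Inf. Theory}, 2014. arXiv:1206.6544.
\bibitem[Berend and Kontorovich(2013)]{BK} D.~Berend and A.~Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. \emph{Statist. Probab. Lett.}, 2013.
\bibitem[Cohen et~al.(2020)]{CKW} D.~Cohen, A.~Kontorovich and G.~Wolfer. Learning discrete distributions with infinite support. \emph{NeurIPS}, 2020. arXiv:2004.12680.
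\bibitem[Cohen et~al.(2026)]{CKL} D.~Cohen, A.~Kontorovich and Y.~Livshitz. Improved distribution estimation in $\ell_\infty$. arXiv:2605.30509, 2026.
\bibitem[Davis(1976)]{Davis} B.~Davis. On the $L^p$ norms of stochastic integrals and other martingales. \emph{Duke Math. J.}, 1976.
\bibitem[Duchi et~al.(2011)]{DHS} J.~Duchi, E.~Hazan and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 2011.
\bibitem[Foster et~al.(2018)]{FRS} D.~J. Foster, A.~Rakhlin and K.~Sridharan. Online learning: sufficient statistics and the Burkholder method. \emph{COLT}, 2018. arXiv:1803.07617.
\bibitem[Harvey et~al.(2020)]{HLPR} N.~J.~A. Harvey, C.~Liaw, E.~Perkins and S.~Randhawa. Optimal anytime regret with two experts. \emph{FOCS}, 2020. arXiv:2002.08994.
\bibitem[Kamath et~al.(2015)]{KOPS} S.~Kamath, A.~Orlitsky, D.~Pichapati and A.~T. Suresh. On learning distributions from their samples. \emph{COLT}, 2015.
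\bibitem[Manole and Ramdas(2023)]{MR} T.~Manole and A.~Ramdas. Martingale methods for sequential estimation of convex functionals and divergences. \emph{IEEE Trans. Inf. Theory}, 2023. arXiv:2103.09267.
\bibitem[Mazzetto(2024)]{Maz} A.~Mazzetto. An improved algorithm for learning drifting discrete distributions. \emph{AISTATS}, 2024. arXiv:2403.05446.
\bibitem[Mineiro and Howard(2023)]{MH} P.~Mineiro and S.~R. Howard. Time-uniform confidence bands for the CDF under nonstationarity. arXiv:2302.14248, 2023.
\bibitem[Rakhlin and Sridharan(2017)]{RS} A.~Rakhlin and K.~Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. \emph{COLT}, 2017. arXiv:1510.03925.
\bibitem[Wolfer(2024)]{Wol} G.~Wolfer. Empirical and instance-dependent estimation of Markov chain and mixing time. \emph{Scand. J. Statist.}, 2024.
\end{thebibliography}

\appendix

\section{Analysis of the Poisson mean deviation}

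\begin{lemma}\label{lem:poi}
Let $Y\sim\Poi(\lambda)$ and $\Delta(\lambda)=\E(Y-\lambda)_+$.
\begin{enumerate}
\item[(i)] $\Delta(\lambda)\le\kappa\sqrt{\lceil\lambda\rceil}$.
\item[(ii)] $\Delta(\lambda)\ge\kappa\,\E\sqrt Y$.
\item[(iii)] If $N\sim\Bin(m,\lambda/m)$, then $\E(N-\lambda)_+\le\Delta(\lambda)$. If also $\lambda\le4$, then $\E(N-4)_+\le\lambda/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $\lambda=0$ is trivial. Since $n\P(Y=n)=\lambda\P(Y=n-1)$, the sum defining $\Delta$ telescopes to
\[
\Delta(\lambda)=\frac{\lambda^{k+1}e^{-\lambda}}{k!}\qquad\text{for }k\le\lambda\le k+1,\quad k=0,1,\dots
\]
In particular, $\Delta$ is increasing. For integers $k\ge1$, Stirling's bounds $1\le k!/(\sqrt{2\pi k}\,(k/e)^k)\le e^{1/(12k)}$ give
\[
\kappa\sqrt k\,e^{-1/(12k)}\le\Delta(k)\le\kappa\sqrt k .
\]
This proves (i).

For (ii), consider $\log\Delta(\lambda)-\frac12\log\lambda+\frac1{12\lambda}$ on $[k,k+1]$, $k\ge1$. Its second derivative is $-(k+\frac12)\lambda^{-2}+\frac16\lambda^{-3}<0$, and it is at least $\log\kappa$ at both endpoints. Hence
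\begin{equation}\label{eq:poi}
\Delta(\lambda)\ge\kappa\sqrt\lambda\,\Big(1-\frac1{12\lambda}\Big),\qquad\lambda\ge1 .
\end{equation}
For $x\ge0$, Taylor's theorem gives $\sqrt x\le1+\frac{x-1}2-\frac{(x-1)^2}8+\frac{(x-1)^3}{16}$. Taking $x=Y/\lambda$ yields
\[
\E\sqrt Y\le\sqrt\lambda\,\Big(1-\frac1{8\lambda}+\frac1{16\lambda^2}\Big),
\]
which with \eqref{eq:poi} settles $\lambda\ge3/2$. For smaller $\lambda$, use the Cauchy--Schwarz bound $\E\sqrt Y\le\sqrt{\lambda(1-e^{-\lambda})}$. On $[1,3/2]$ we have $\sqrt{1-e^{-\lambda}}<11/12$, so \eqref{eq:poi} again suffices. On $(0,1]$ we have $\Delta(\lambda)=\lambda e^{-\lambda}$, and we need $e^{2\lambda}-e^\lambda\le2\pi\lambda$. This holds by convexity, as $e^2-e<2\pi$.

For (iii), a convex function lies above its secant through $0$ and $1$ at every nonnegative integer. So its expectation under Bernoulli$(p)$ is at most that under $\Poi(p)$. Replacing the summands of $N$ one at a time gives $\E h(N)\le\E h(Y)$ for convex $h$. Finally, $\lambda\mapsto\E(Y-4)_+$ vanishes at $0$ and has second derivative $\P(Y=3)\ge0$. On $[0,4]$ it is therefore at most $\lambda\Delta(4)/4\le\lambda/5$.
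\end{proof}

\section{An auxiliary lemma for the lower bound}

\begin{lemma}\label{lem:stop}
If $g$ satisfies condition (b) of Theorem~\ref{thm:char} and $g(n)\le c\sqrt n+b$ for all $n$, where $b,c\ge0$, then $c\ge\gamma/2$.
\end{lemma}

\begin{proof}
Fix $p\in(0,1)$ and let $\sigma=\sqrt{p(1-p)}$. The positive constants $C_1,C_2,C_3$ and those implicit in $O(\cdot)$ depend only on $p$. Let $\eta_1,\eta_2,\dots$ be iid Bernoulli$(p)$, and let $H(t,x)=\sqrt t\,\varphi(x/\sqrt t)$. For $s\ge1$, put
\[
S_k=\frac1\sigma\sum_{t\le k}(\eta_t-p),\qquad
\tau=\inf\{k:|S_k|\ge\gamma\sqrt{s+k}\},\qquad
Y_k=H(s+k,S_k),
\]
and let $w_T=\E\sqrt{s+\tau\wedge T}$ for $T\in\N$.

Differentiation gives $H_t+\frac12H_{xx}=0$. On the region $t\ge1$, $|x|\le(\gamma+1/\sigma)\sqrt t$, the derivative $H_x$ is bounded and $H_{tt},H_{tx},H_{xxx}$ are $O(1/t)$. The steps of $S$ have mean $0$, variance $1$ and size at most $1/\sigma$. So by Taylor's theorem, the conditional mean of $Y_{k+1}-Y_k$ is $O(1/(s+k))$ on $\{k<\tau\}$. Since $\sum_{0\le k<r}(s+k)^{-1}\le2\sqrt{s+r}/\sqrt s$, we obtain
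\begin{equation}\label{eq:drift}
\big|\E Y_{\tau\wedge T}-\sqrt s\big|\le C_1w_T/\sqrt s .
\end{equation}
For $k\le\tau$ we have $|S_k|\le\gamma\sqrt{s+k}+1/\sigma$, and hence $-C_2\le Y_k\le\sqrt{s+k}$. Also $Y_\tau\le0$ when $\tau<\infty$.

We claim that $w_T\ge s/(2C_1)$ for some $T$. Otherwise $\E\sqrt{s+\tau}\le s/(2C_1)$, so $\tau$ is almost surely finite. Dominated convergence in \eqref{eq:drift} then gives $0\ge\E Y_\tau\ge\sqrt s/2$, a contradiction. Fix such a $T$. By \eqref{eq:drift}, $\E Y_{\tau\wedge T}\le3C_1w_T/\sqrt s$.

By concavity, $\varphi(z)\ge1-|z|/\gamma$ for $|z|\le\gamma$. Thus $|S_k|\ge\gamma(\sqrt{s+k}-Y_k-C_2)$ for $k<\tau$. The same holds at $k=\tau$, because $Y_\tau\ge-C_2$. It follows that
\begin{equation}\label{eq:walk}
\E|S_{\tau\wedge T}|\ge\gamma w_T\big(1-3C_1/\sqrt s\big)-\gamma C_2 .
\end{equation}

Apply (b) to $\xi_t=\eta_t\pred{t\le\tau}$, $t\le T$, for which $p_t=p\pred{t\le\tau}$. The sum $\sum_t(\xi_t-p_t)=\sigma S_{\tau\wedge T}$ has mean zero. With $r=s+\tau\wedge T$, we have $\sum_t\xi_t\le pr+\gamma\sqrt r+1\le(\sqrt{pr}+C_3)^2$. Hence
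\[
\frac\sigma2\,\E|S_{\tau\wedge T}|\le c\sqrt p\,w_T+cC_3+b .
\]
Combine this with \eqref{eq:walk}, divide by $w_T\ge\sqrt s$, and let $s\to\infty$. We get $c\ge\frac\gamma2\sqrt{1-p}$, and letting $p\to0$ finishes the proof.
\end{proof}

\end{document}
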